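\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gmin}{\mathrm{gap}_{\min}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of Logarithmic Regret for Reinforcement Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

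\begin{abstract}
He, Zhou and Gu proved that LSVI-UCB on linear MDPs and UCRL-VTR on linear mixture MDPs have logarithmic regret whenever the minimal sub-optimality gap $\gmin$ is positive. We give a short proof of both theorems. Once the usual confidence bounds are in place, it consists of a backward induction, a telescoping sum and one application of Markov's inequality. The quantity that telescopes is the bounded potential $\log\det(I+c\Lambda^{-1})$, where $\Lambda$ is the covariance matrix of the algorithm. It removes the need to peel over gap sizes, to pass to subsequences of episodes and to solve an implicit inequality. The proof also saves a factor of the episode length $H$. With unchanged parameters, the two algorithms have regret $\tilde O(d^3H^4/\gmin\cdot\log T)$ and $\tilde O(d^2H^4/\gmin\cdot\log^3T)$, where $d$ is the feature dimension and $T$ is the number of steps.
\end{abstract}

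\section{Introduction}

Linear function approximation is the basic setting in which reinforcement learning (RL) admits guarantees that do not depend on the number of states. It has two standard optimistic algorithms. The model-free one is LSVI-UCB \citep{jin}, designed for linear Markov decision processes (MDPs). The model-based one is UCRL-VTR \citep{jia,ayoub}, designed for linear mixture MDPs. Both have worst-case regret of order $\sqrt T$. \citet{he} showed that if every sub-optimal action loses at least $\gmin>0$, then their regrets drop to $\tilde O(d^3H^5/\gmin\cdot\log T)$ and $\tilde O(d^2H^5/\gmin\cdot\log^3T)$.

The proof of \citet{he} counts mistakes. It sorts the gaps into dyadic levels and, for each level and each step, extracts the subsequence of episodes with a mistake of that size. On this subsequence it applies an elliptical potential lemma and Azuma's inequality, with a union bound over the random length. It then solves an implicit inequality for that length. Finally, Freedman's inequality and a second peeling turn the realized gaps into regret.

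The subsequences serve a purpose. The usual potential $\log\det\Lambda$ grows with time, so applying it to all episodes costs an extra factor of $\log T$. This suggests the following question.

\begin{center}
\emph{Can the full logarithmic regret bound be obtained without counting mistakes?}
\end{center}

We show that it can, in three steps.
\begin{enumerate}
\item The regret of an episode is at most twice the expected sum of the amounts by which the confidence widths exceed $\epsilon=\gmin/(2H)$. This is a form of the clipping inequality of \citet{sj}, and we prove it by a short induction.
\item Each such excess is at most a fixed multiple of the decrease of $\log\det(I+c\Lambda^{-1})$. This potential starts at $d\log(1+c)$ and stays nonnegative. The total excess is therefore bounded on every trajectory, however many episodes are played.
\item The excesses are nonnegative and bounded, so their conditional expectations add up to at most twice their sum, plus a small error.
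\end{enumerate}
The same argument covers both algorithms. It improves $H^5$ to $H^4$ and lowers the failure probability to $2\delta$. We use no lemma of \citet{he}, and we also prove the confidence bounds that they import from \citet{jin}. Apart from textbook facts, the only result we quote is the self-normalized inequality of \citet{abbasi}.

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $[t]_0^H=\min\{t_+,H\}$. The Euclidean norm is $\|x\|_2$, and $\|x\|_M^2=x^\top Mx$ for positive definite $M$. Logarithms are natural. In logarithmic regret bounds, $\tilde O$ suppresses logarithmic factors other than powers of $\log T$.

\section{Related Work}

\noindent\textbf{Logarithmic regret for tabular MDPs.}
\citet{sj} introduced clipping: in the regret decomposition of an optimistic algorithm, Bellman errors below $\gmin/(2H)$ can be discarded at the price of a constant factor. \citet{dann} obtained more general thresholds by considering the first sub-optimal action of an episode. The idea of our Lemma~\ref{lem:episode}, including its threshold, belongs to these works. The peeling approach was used for Q-learning by \citet{yang}.

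\medskip\noindent\textbf{Logarithmic regret with function approximation.}
\citet{papini} built on the bound of \citet{he} to obtain constant regret under a condition on the features. \citet{velegkas} extended the peeling argument to classes of bounded eluder dimension. \citet{foster} applied clipping to block MDPs and bounded each clipped error by a multiple of its square. In the linear setting, that step followed by the usual elliptical potential lemma gives $\log^2T$ for LSVI-UCB, which falls short of the theorem of \citet{he}.

The closest recent work is \citet{zhang}, who prove an expected regret bound of $\tilde O(d^2H^3/\gmin+d^6H^5)$ for a different, variance-weighted algorithm, LSVI-UCB++. They charge each episode once, at its first sub-optimal action, and our saving of a factor $H$ has the same origin. Their analysis uses random suffixes of trajectories, surrogate covariance matrices and a self-bounding inequality. For LSVI-UCB and UCRL-VTR, the bounds they list as known have the factor $H^5$.

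\medskip\noindent\textbf{Elliptical potentials.}
The standard potential lemma \citep{abbasi} has a counting version, which bounds the number of large bonuses independently of time; see \citet[Exercise~19.3]{ls} and \citet{kim}. Its proof restricts to the rounds with a large bonus and solves an inequality for their number. Our Lemma~\ref{lem:potential} bounds the total excess directly. It uses the same determinant identity as the standard lemma, but at two levels of regularization. We are not aware of an earlier use of this potential for gap-dependent regret.

\section{Preliminaries}

An episodic MDP has a state space $\cS$, a finite action space $\cA$, an episode length $H$, rewards $r_h:\cS\times\cA\to[0,1]$ and transition kernels $\PP_h$. Write $[\PP_hV](s,a)$ for the mean of $V$ under $\PP_h(\cdot|s,a)$. The value functions of a policy $\pi:\cS\times[H]\to\cA$ and the optimal value functions vanish at step $H+1$ and satisfy
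\begin{align*}
Q_h^\pi&=r_h+\PP_hV_{h+1}^\pi, & V_h^\pi(s)&=Q_h^\pi(s,\pi(s,h)),\\
Q_h^*&=r_h+\PP_hV_{h+1}^*, & V_h^*(s)&=\max_aQ_h^*(s,a).
\end{align*}
They take values in $[0,H]$, and $Q_h^\pi\le Q_h^*$. In episode $k$ the learner receives an arbitrary initial state $s_1^k$, follows a policy $\pi_k$ and visits the pairs $(s_h^k,a_h^k)$. Its regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).
\]
Let $\gap_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\gmin$ be the infimum of the nonzero gaps. If all gaps vanish then so does the regret, so we may suppose that $\gmin\le H$.

\begin{assumption}\label{ass:gap}
$\gmin>0$.
\end{assumption}

Both algorithms below have the same form. In episode $k$ they start from $V_{H+1}^k=0$. For $h=H,\dots,1$ they compute an estimate $\widehat Q_h^k$ and a bonus $b_h^k\ge0$ from the earlier episodes, and set
\begin{equation}\label{eq:template}
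Q_h^k(s,a)=\big[\widehat Q_h^k(s,a)+b_h^k(s,a)\big]_0^H,\qquad V_h^k(s)=\max_aQ_h^k(s,a).
\end{equation}
The policy $\pi_k$ is greedy for $Q^k$, with ties broken by a fixed rule. Throughout the paper,
\[
T=KH,\qquad \delta\in(0,1/2],\qquad L=\log(2dT/\delta)>1.
\]

\section{Model-free RL}

\begin{assumption}[Linear MDP]\label{ass:linear}
There is a known map $\phi:\cS\times\cA\to\RR^d$ with $\|\phi(s,a)\|_2\le1$ such that
\[
r_h(s,a)=\la\phi(s,a),\mu_h\ra,\qquad \PP_h(\cdot|s,a)=\la\phi(s,a),\theta_h(\cdot)\ra
\]
for unknown vectors $\mu_h$ and unknown $\RR^d$-valued measures $\theta_h$. Moreover, $\|\mu_h\|_2\le\sqrt d$, and $\|\int f\,d\theta_h\|_2\le\sqrt d$ for all measurable $f:\cS\to[0,1]$.
\end{assumption}

The last condition is the usual meaning of the normalization $\|\theta_h(\cS)\|\le\sqrt d$. It is used in this form by \citet{jin}, and is written out by \citet{papini}.

\subsection{Algorithm}

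Let $\phi_h^i=\phi(s_h^i,a_h^i)$. LSVI-UCB with regularization $\lambda=1$ is \eqref{eq:template} with
\begin{gather*}
\Lambda_h^k=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top,\qquad
w_h^k=(\Lambda_h^k)^{-1}\sum_{i<k}\phi_h^i\big(r_h(s_h^i,a_h^i)+V_{h+1}^k(s_{h+1}^i)\big),\\
\widehat Q_h^k(s,a)=\la\phi(s,a),w_h^k\ra,\qquad b_h^k(s,a)=\beta\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}}.
\end{gather*}
The original algorithm truncates only from above. Our theorem applies to it as well, by Remark~\ref{rem:truncation}.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:gap} and~\ref{ass:linear} hold, and put $C=2\cdot10^5$. With probability at least $1-2\delta$, LSVI-UCB with $\lambda=1$ and $\beta=78dH\sqrt L$ satisfies
\[
\Reg(K)\le\frac{Cd^3H^4L}{\gmin}\,\iota,\qquad\text{where}\quad \iota=\log\bigg(\frac{Cd^3H^4L}{\gmin^2}\bigg).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
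Theorem~\ref{thm:free} implies the main theorem of \citet{he}. For the same parameters, their bound is $9Cd^3H^5L\iota/\gmin$ plus a term printed as $\frac{16}{3}H^2\log\delta$, presumably for $\frac{16}3H^2\log(1/\delta)$. Since $H^2\log(1/\delta)\le d^3H^4L\iota/\gmin$, our bound is smaller under either sign. Their failure probability is $2(K+1)H\log(H/\gmin)\delta+\delta\log T$, which exceeds $2\delta$ when $T\ge8$. When $T<8$, their bound follows from $\Reg(K)\le T$.
\end{remark}

Taking $\delta=1/(2T)$ gives $\EE[\Reg(K)]=\tilde O(d^3H^4/\gmin\cdot\log T)$.

\section{Model-based RL}

\begin{assumption}[Linear mixture MDP]\label{ass:mixture}
The rewards are known, and $\PP_h(s'|s,a)=\la\phi(s'|s,a),\theta_h^*\ra$ for a known map $\phi$ and unknown vectors $\theta_h^*\in\RR^d$ with $\|\theta_h^*\|_2\le C_\theta$. For every $V:\cS\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $1$.
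\end{assumption}

Taking $V\equiv1$ gives $1=\la\phi_V(s,a),\theta_h^*\ra\le C_\theta$.

\subsection{Algorithm}

Let $\psi_h^i=\phi_{V_{h+1}^i}(s_h^i,a_h^i)$. UCRL-VTR is \eqref{eq:template} with
\begin{gather*}
\Sigma_h^k=\lambda I+\sum_{i<k}\psi_h^i(\psi_h^i)^\top,\qquad
\theta_{k,h}=(\Sigma_h^k)^{-1}\sum_{i<k}\psi_h^iV_{h+1}^i(s_{h+1}^i),\\
\widehat Q_h^k(s,a)=r_h(s,a)+\la\phi_{V_{h+1}^k}(s,a),\theta_{k,h}\ra,\qquad
b_h^k(s,a)=\beta_k\|\phi_{V_{h+1}^k}(s,a)\|_{(\Sigma_h^k)^{-1}}.
\end{gather*}
The pseudocode in \citet{he} does not display the truncation in \eqref{eq:template}. Their proof relies on $0\le V_h^k\le H$, so we regard it as part of the algorithm.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:based}
Let Assumptions~\ref{ass:gap} and~\ref{ass:mixture} hold. With probability at least $1-2\delta$, UCRL-VTR with $\lambda=H^2d$ and $\beta_k=4C_\theta H\sqrt{d\log(1+Hk)}\,\log((k+1)^2H/\delta)$ satisfies
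\[
\Reg(K)\le\frac{3076\,C_\theta^2d^2H^4L^3}{\gmin}\,\iota,\qquad\text{where}\quad \iota=\log\bigg(\frac{512\,C_\theta^2d^2H^4L^3}{\gmin^2}\bigg).
\]
\end{theorem}

For the same parameters and the same $\iota$, the leading term in \citet{he} is $4097\,C_\theta^2d^2H^5L^3\iota/\gmin$. Their theorem follows from ours as in Remark~\ref{rem:compare}.

\section{Proof of the Main Results}

We treat the two algorithms together. Each has vectors $x_h^k(s,a)\in\RR^d$ of norm at most $1$ and a deterministic number $\beta$ such that, for $k\le K$,
\begin{equation}\label{eq:bonus}
b_h^k(s,a)\le\beta\|x_h^k(s,a)\|_{(\Lambda_h^k)^{-1}},\qquad
\Lambda_h^k=I+\sum_{i<k}z_h^i(z_h^i)^\top,\qquad z_h^i=x_h^i(s_h^i,a_h^i).
\end{equation}
For LSVI-UCB, take $x_h^k=\phi$. For UCRL-VTR, take $x_h^k=\phi_{V_{h+1}^k}/\sqrt\lambda$ and $\beta=\beta_K$, so that $\Lambda_h^k=\Sigma_h^k/\lambda$. The only other property we need is the standard confidence bound, which is proved in Appendix~\ref{app:confidence}.

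\begin{lemma}\label{lem:confidence}
In the setting of either theorem, the event
\[
\cE=\big\{|\widehat Q_h^k-r_h-\PP_hV_{h+1}^k|\le b_h^k\text{ on }\cS\times\cA,\text{ for all }k\in[K],\ h\in[H]\big\}
\]
has probability at least $1-\delta$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:free}}

\noindent\textbf{Step 1: Bound the regret of one episode.}
Put $\epsilon=\gmin/(2H)$. Define the \emph{excess} at a state, and its expected sum over the rest of the episode, by
\[
g_h^k(s)=\Big(\min\big\{H,\,2b_h^k(s,\pi_k(s,h))\big\}-\epsilon\Big)_+,\qquad
W_h^k(s)=g_h^k(s)+[\PP_hW_{h+1}^k](s,\pi_k(s,h)),
\]
with $W_{H+1}^k=0$.

\begin{lemma}\label{lem:episode}
On $\cE$, we have $V_h^*-V_h^{\pi_k}\le2W_h^k$ for all $k\in[K]$ and $h\in[H]$.
\end{lemma}

\noindent\textbf{Step 2: Bound the total excess.}
The next lemma is deterministic, and its bound does not involve the number of rounds.

\begin{lemma}\label{lem:potential}
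Let $z_1,\dots,z_K\in\RR^d$ have norm at most $1$, and let $\Lambda_k=I+\sum_{i<k}z_iz_i^\top$. For all $\beta,\epsilon>0$,
\[
\sum_{k=1}^K\big(2\beta\|z_k\|_{\Lambda_k^{-1}}-\epsilon\big)_+\le\frac{4d\beta^2}{\epsilon}\log\bigg(1+\frac{8\beta^2}{\epsilon^2}\bigg).
\]
\end{lemma}

Let $G_k=\sum_{h=1}^Hg_h^k(s_h^k)\in[0,H^2]$ be the excess collected in episode $k$. By \eqref{eq:bonus} and Lemma~\ref{lem:potential}, applied once for each $h$, every trajectory satisfies
\begin{equation}\label{eq:total}
\sum_{k=1}^KG_k\le\frac{8dH^2\beta^2}{\gmin}\log\bigg(1+\frac{32H^2\beta^2}{\gmin^2}\bigg).
\end{equation}

\noindent\textbf{Step 3: Sum over episodes.}
This step is the usual multiplicative Chernoff argument. Let $\cF_k$ be generated by the first $k-1$ episodes and $s_1^k$. The policy $\pi_k$ and the functions $g_h^k$ are determined by $\cF_k$, so
\[
m_k:=\EE[G_k|\cF_k]=W_1^k(s_1^k).
\]
This identity does not involve $\cE$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\EE[e^{-G_k/H^2}|\cF_k]\le e^{-m_k/(2H^2)}$. By the tower property, $\exp\big(\sum_k(m_k/2-G_k)/H^2\big)$ has mean at most $1$. Markov's inequality now shows that, with probability at least $1-\delta$,
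\begin{equation}\label{eq:chernoff}
\sum_{k=1}^Km_k\le2\sum_{k=1}^KG_k+2H^2\log(1/\delta).
\end{equation}
On $\cE$, Lemma~\ref{lem:episode} gives $\Reg(K)\le2\sum_km_k$. Together with \eqref{eq:total} and \eqref{eq:chernoff}, this shows that for either algorithm, with probability at least $1-2\delta$, the event $\cE$ holds and
\begin{equation}\label{eq:master}
\Reg(K)\le\frac{32dH^2\beta^2}{\gmin}\log\bigg(1+\frac{32H^2\beta^2}{\gmin^2}\bigg)+4H^2\log(1/\delta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Here $32\beta^2=194688\,d^2H^2L$. Since $\gmin\le H$ and $L>1$, the logarithm in the first term of \eqref{eq:master} is at most $\iota$, and $H^2\log(1/\delta)\le d^3H^4L\iota/\gmin$. Hence $\Reg(K)\le194692\,d^3H^4L\iota/\gmin$.
\end{proof}

\subsection{Proof of the Key Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
Fix $k$ and write $\pi=\pi_k$. On $\cE$,
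\begin{equation}\label{eq:sandwich}
0\le r_h+\PP_hV_{h+1}^k\le\widehat Q_h^k+b_h^k\le r_h+\PP_hV_{h+1}^k+2b_h^k.
\end{equation}
We prove by backward induction on $h$ that
\[
\text{(a) } V_h^*\le V_h^k,\qquad
\text{(b) } V_h^k-V_h^\pi\le W_h^k+(H+1-h)\epsilon,\qquad
\text{(c) } V_h^*-V_h^\pi\le2W_h^k.
\]
All terms vanish at $h=H+1$. Assume the three claims at step $h+1$, fix $s$, and let $a=\pi(s,h)$.

For (a), \eqref{eq:sandwich} gives $Q_h^k\ge\min\{H,r_h+\PP_hV_{h+1}^k\}\ge Q_h^*$.

For (b), \eqref{eq:sandwich} gives $Q_h^k\le r_h+\PP_hV_{h+1}^k+\min\{H,2b_h^k\}$. Therefore
\[
V_h^k(s)-V_h^\pi(s)\le g_h^k(s)+\epsilon+[\PP_h(V_{h+1}^k-V_{h+1}^\pi)](s,a)\le W_h^k(s)+(H+1-h)\epsilon.
\]

For (c), let $D=V_h^*(s)-V_h^\pi(s)$. If $\gap_h(s,a)=0$, then
\[
D=[\PP_h(V_{h+1}^*-V_{h+1}^\pi)](s,a)\le2[\PP_hW_{h+1}^k](s,a)\le2W_h^k(s).
\]
Otherwise $D\ge\gap_h(s,a)\ge\gmin=2H\epsilon$. Then (a) and (b) give $D\le W_h^k(s)+H\epsilon\le W_h^k(s)+D/2$, which is (c).
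\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Put $c=8\beta^2/\epsilon^2$ and
\[
\Phi_k=\log\det(\Lambda_k+cI)-\log\det\Lambda_k=\log\det(I+c\Lambda_k^{-1}).
\]
Then $\Phi_k\ge0$ and $\Phi_1=d\log(1+c)$. Let $u=\|z_k\|_{\Lambda_k^{-1}}$ and $v=\|z_k\|_{(\Lambda_k+cI)^{-1}}$, so that $v\le u\le1$ and $v^2\le1/c$. The identity $\det(M+zz^\top)=(1+\|z\|_{M^{-1}}^2)\det M$ and the bounds $t/2\le\log(1+t)\le t$ on $[0,1]$ give
\[
\Phi_k-\Phi_{k+1}=\log(1+u^2)-\log(1+v^2)\ge\Big(\frac{u^2}{2}-\frac1c\Big)_+.
\]
Expanding $(2\beta u-\epsilon)^2\ge0$ gives $2\beta u-\epsilon\le\frac{4\beta^2}{\epsilon}\big(\frac{u^2}2-\frac1c\big)$. Hence
\[
(2\beta u-\epsilon)_+\le\frac{4\beta^2}{\epsilon}(\Phi_k-\Phi_{k+1}),
\]
and the sum over $k$ telescopes.
\end{proof}

\begin{remark}\label{rem:truncation}
By \eqref{eq:sandwich}, the truncation at $0$ is never active on $\cE$. Run the version that truncates only at $H$ with the same randomness. By induction over episodes and steps, on $\cE$ it computes the same functions and takes the same actions. So both theorems also hold for that version.
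\end{remark}

\section{Conclusion}

The logarithmic regret of LSVI-UCB and UCRL-VTR follows from two facts: regret is controlled by the part of the confidence widths above $\gmin/(2H)$, and this part is controlled by the decrease of a bounded potential. The resulting proof recovers both upper bounds of \citet{he} with one factor of $H$ fewer. We have not revisited their lower bounds, and we do not know whether $H^4$ is tight for these two algorithms.

\appendix

\section{Proof of Theorem~\ref{thm:based}}

Since $1+T\le e^L$ and $(K+1)^2H/\delta\le e^{2L}$, we have $\beta^2=\beta_K^2\le64C_\theta^2dH^2L^3$. Thus $32H^2\beta^2/\gmin^2\le4e^\iota$. Since $e^\iota\ge512$, the logarithm in the first term of \eqref{eq:master} is at most $\log(5e^\iota)\le3\iota/2$. Put $X=C_\theta^2d^2H^4L^3\iota/\gmin$, and note that $H^2\log(1/\delta)\le X$. Then \eqref{eq:master} gives $\Reg(K)\le2048\cdot\frac32X+4X=3076X$. \qed

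\section{Proof of Lemma~\ref{lem:confidence}}\label{app:confidence}

The arguments here are standard. The first is the covering argument of \citet{jin}, and the second is the confidence ellipsoid of \citet{abbasi}. We include them to verify the stated values of $\beta$ and $\beta_k$. Whenever we apply Lemma~\ref{lem:self} at step $h$, the $i$-th $\sigma$-field is the history up to and including $(s_h^i,a_h^i)$.

\begin{proof}[Proof for LSVI-UCB]
For $w\in\RR^d$ and $A\in\RR^{d\times d}$, let
\[
V_{w,A}(s)=\max_a\big[\la\phi(s,a),w\ra+\|A\phi(s,a)\|_2\big]_0^H.
\]
Each $V_h^k$ has this form, with $w=w_h^k$ and $A=\beta(\Lambda_h^k)^{-1/2}$, or with $w=0$ and $A=0$ when $h=H+1$. The regression targets lie in $[0,2H]$, so Lemma~\ref{lem:ridge}(i) gives $\|w_h^k\|_2\le\|w_h^k\|_{\Lambda_h^k}\le2H\sqrt K$. Hence all entries of $w$ and $A$ lie in $[-\beta\sqrt K,\beta\sqrt K]$.

Round these entries toward zero, to multiples of $\rho=H/\sqrt K$. This changes $V_{w,A}$ by at most $(\sqrt d+d)\rho\le2d\rho$ at every state. Since $e^L\ge4dK\ge4$, the number of possible values of a rounded entry is at most
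\[
2\beta K/H+1\le157dK\sqrt L\le40e^{2L}\le e^{5L}.
\]
The rounded functions therefore belong to a deterministic set $\mathcal N$ with $\log|\mathcal N|\le5L(d+d^2)\le10d^2L$.

Let $\eta_h^i(V)=V(s_{h+1}^i)-[\PP_hV](s_h^i,a_h^i)$. Apply Lemma~\ref{lem:self} with $p=\delta/(H|\mathcal N|)$ to every $h\in[H]$ and $V\in\mathcal N$. With probability at least $1-\delta$, for all such $h,V$ and all $k\le K$,
\[
\Big\|\sum_{i<k}\eta_h^i(V)\phi_h^i\Big\|_{(\Lambda_h^k)^{-1}}\le\frac H2\sqrt{dL+22d^2L}\le3dH\sqrt L.
\]
Replacing the rounded version of $V_{h+1}^k$ by $V_{h+1}^k$ itself changes each $\eta_h^i$ by at most $4d\rho$. By Lemma~\ref{lem:ridge}(i), the norm above then changes by at most $4d\rho\sqrt K=4dH$.

Finally, $r_h+\PP_hV_{h+1}^k=\la\phi,\vartheta\ra$, where $\vartheta=\mu_h+\int V_{h+1}^k\,d\theta_h$ has norm at most $(H+1)\sqrt d\le2dH$. The targets that define $w_h^k$ are $\la\phi_h^i,\vartheta\ra+\eta_h^i(V_{h+1}^k)$. Lemma~\ref{lem:ridge}(ii) gives
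\[
|\widehat Q_h^k-r_h-\PP_hV_{h+1}^k|\le\big(3dH\sqrt L+4dH+2dH\big)\|\phi\|_{(\Lambda_h^k)^{-1}}\le b_h^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof for UCRL-VTR]
We use the notation of \eqref{eq:bonus}. Put $\vartheta=\sqrt\lambda\,\theta_h^*$, so that $\|\vartheta\|_2\le C_\theta H\sqrt d$ and $\PP_hV_{h+1}^k=\la x_h^k,\vartheta\ra$. Then
\[
\widehat Q_h^k-r_h=\Big\la x_h^k,\ (\Lambda_h^k)^{-1}\sum_{i<k}z_h^iV_{h+1}^i(s_{h+1}^i)\Big\ra,\qquad b_h^k=\beta_k\|x_h^k\|_{(\Lambda_h^k)^{-1}}.
\]
The function $V_{h+1}^i$ is fixed before episode $i$ and takes values in $[0,H]$. So Lemma~\ref{lem:self} applies to $\eta_i=V_{h+1}^i(s_{h+1}^i)-\la z_h^i,\vartheta\ra$, and we take $p=\delta/H$. Let $\ell_k=\log((k+1)^2H/\delta)>1$. By a union bound over $h$ and Lemma~\ref{lem:ridge}(ii), with probability at least $1-\delta$, for all $h$ and $k$,
\[
|\widehat Q_h^k-r_h-\PP_hV_{h+1}^k|\le\Big(\frac H2\sqrt{3d\ell_k}+C_\theta H\sqrt d\Big)\|x_h^k\|_{(\Lambda_h^k)^{-1}}.
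\]
Since $C_\theta\ge1$, the factor in parentheses is at most $2C_\theta H\sqrt d\,\ell_k$. This is at most $\beta_k$ because $\log(1+Hk)\ge1/4$.
\end{proof}

\section{Auxiliary Lemmas}

In this section $z_1,z_2,\ldots\in\RR^d$ have norm at most $1$, and $\Lambda_k=I+\sum_{i<k}z_iz_i^\top$.

\begin{lemma}[{\citealp[Theorem~1]{abbasi}}]\label{lem:self}
Let $(\mathcal H_i)$ be a filtration such that $z_i$ is $\mathcal H_i$-measurable and $\eta_i$ is $\mathcal H_{i+1}$-measurable. Suppose that, given $\mathcal H_i$, the variable $\eta_i$ has mean zero and lies in an interval of length $H$. For any $p\in(0,1)$, with probability at least $1-p$, for all $k\ge1$,
\[
\Big\|\sum_{i<k}\eta_iz_i\Big\|_{\Lambda_k^{-1}}\le\frac H2\sqrt{d\log k+2\log(1/p)}.
\]
\end{lemma}

The cited theorem bounds the left side by $R\sqrt{\log\det\Lambda_k+2\log(1/p)}$ for conditionally $R$-sub-Gaussian noise. Here $R=H/2$ by Hoeffding's lemma, and $\det\Lambda_k\le k^d$.

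\begin{lemma}\label{lem:ridge}
The following hold for every $k$.
\begin{enumerate}
\item[(i)] For all $\xi\in\RR^{k-1}$, we have $\|\sum_{i<k}\xi_iz_i\|_{\Lambda_k^{-1}}\le\|\xi\|_2$.
\item[(ii)] If $\widehat\vartheta=\Lambda_k^{-1}\sum_{i<k}z_i(\la z_i,\vartheta\ra+\eta_i)$, then for all $x\in\RR^d$,
\[
|\la x,\widehat\vartheta-\vartheta\ra|\le\Big(\Big\|\sum_{i<k}\eta_iz_i\Big\|_{\Lambda_k^{-1}}+\|\vartheta\|_2\Big)\|x\|_{\Lambda_k^{-1}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the left side equals $\|y\|_{\Lambda_k}$ with $y=\Lambda_k^{-1}\sum_i\xi_iz_i$, and $\|y\|_{\Lambda_k}^2=\sum_i\xi_i\la z_i,y\ra\le\|\xi\|_2\|y\|_{\Lambda_k}$. For (ii), write $\widehat\vartheta-\vartheta=\Lambda_k^{-1}(\sum_i\eta_iz_i-\vartheta)$, and use the Cauchy--Schwarz inequality and $\Lambda_k\succeq I$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
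Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Ayoub et~al.(2020)]{ayoub}
A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang and L.~F.~Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.

\bibitem[Dann et~al.(2021)]{dann}
C.~Dann, T.~V.~Marinov, M.~Mohri and J.~Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. \emph{NeurIPS}, 2021. arXiv:2107.01264.

\bibitem[Foster et~al.(2020)]{foster}
D.~J.~Foster, A.~Rakhlin, D.~Simchi-Levi and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

\bibitem[He et~al.(2021)]{he}
J.~He, D.~Zhou and Q.~Gu. Logarithmic regret for reinforcement learning with linear function approximation. \emph{ICML}, 2021. arXiv:2011.11566.

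\bibitem[Jia et~al.(2020)]{jia}
Z.~Jia, L.~F.~Yang, C.~Szepesv\'ari and M.~Wang. Model-based reinforcement learning with value-targeted regression. \emph{L4DC}, 2020.

\bibitem[Jin et~al.(2020)]{jin}
C.~Jin, Z.~Yang, Z.~Wang and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020. arXiv:1907.05388.

\bibitem[Kim et~al.(2022)]{kim}
Y.~Kim, I.~Yang and K.-S.~Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. \emph{NeurIPS}, 2022. arXiv:2111.03289.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Papini et~al.(2021)]{papini}
M.~Papini, A.~Tirinzoni, A.~Pacchiano, M.~Restelli, A.~Lazaric and M.~Pirotta. Reinforcement learning in linear MDPs: Constant regret and representation selection. \emph{NeurIPS}, 2021. arXiv:2110.14798.

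\bibitem[Simchowitz and Jamieson(2019)]{sj}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019. arXiv:1905.03814.

\bibitem[Velegkas et~al.(2022)]{velegkas}
G.~Velegkas, Z.~Yang and A.~Karbasi. The best of both worlds: Reinforcement learning with logarithmic regret and policy switches. arXiv:2203.01491, 2022.

\bibitem[Yang et~al.(2021)]{yang}
K.~Yang, L.~F.~Yang and S.~S.~Du. Q-learning with logarithmic regret. \emph{AISTATS}, 2021.

\bibitem[Zhang et~al.(2026)]{zhang}
H.~Zhang, Z.~Zheng and L.~Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.

\end{thebibliography}

\end{document}
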